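# Variance Estimation for Randomly Sampled Blocks When Size Predicts Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

When whole blocks are sampled from a population, the usual estimate of the average impact weights each block by its random size. Pashley and Miratrix gave a variance estimator that is unbiased provided size is unrelated to impact. We ask what can be done without this assumption. With $K$ blocks of comparable size, their estimator is second-order unbiased for the mean squared error, but it is conservative in every population only when $K=3$. We give a closed-form replacement that is conservative for every $K\ge3$ and every population, and is unbiased exactly when mean impact does not vary with size. We then show that the smallest worst-case bias of any variance estimator is $(16/27)^K$, up to a power of $K$. For polynomially bounded estimators it is $\exp\{-\Theta(\sqrt{K\log K})\}$. Conservative estimators attain both rates with no condition on the distribution of block sizes.

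## 1 Introduction

Estimating the variance of a ratio of two sample totals is an old problem in survey sampling (Cochran, 1977). It reappears in blocked experiments whenever the blocks are a random sample, as with schools, clinics or families. The usual impact estimator weights each block by its size, so both its numerator and its denominator are random.

If all blocks have the same size, the matched pairs variance estimator is unbiased (Imai, 2008). Pashley and Miratrix (2021, Theorem 4.4.1) extended this result to blocks of varying size with their unified estimator. They require that no block holds half of the units and that block sizes are independent of block average effects.

The second requirement matters. If size is unrelated to impact, the average effect over units equals the average effect over blocks, and there is less reason to weight by size. We therefore ask three questions. What does the unified estimator estimate when size predicts impact? Can an estimator keep its exactness under independence and be conservative otherwise? How small can the bias be made?

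Existing estimators do not settle these questions. Linearization estimators and their refinements (Royall and Cumberland, 1978; Wu, 1982) generally have relative bias of order $1/K$ under moment conditions. The uncentered jackknife is conservative in every population (Efron and Stein, 1981; Steele, 1986; see Hansen, 2025, for clustered regression), but it is biased even with equal sizes. The conservative estimators of Fogarty (2018) and Bai et al. (2026) treat block sizes as fixed. To our knowledge, no earlier estimator for this problem has a bias that is nonnegative and smaller than every power of $1/K$, uniformly over size distributions.

Section 2 gives notation. Section 3 studies the unified estimator and introduces its replacement. Section 4 finds the smallest attainable bias, and Section 5 gives a numerical example. All proofs are in the Supplementary Material.

## 2 Overall setup and notation

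We use the random sampling of strata framework of Pashley and Miratrix. There are $K\ge3$ blocks, drawn independently from an infinite population. Block $k$ has size $n_k$ and average treatment effect $\tau_k$. It is randomized independently of the other blocks, and its number of treated units depends only on the block itself.

Let $\widehat\tau_k$ be the difference in means in block $k$. The pairs $(n_k,\widehat\tau_k)$ are independent and identically distributed, and we assume $\mathbb E\widehat\tau_k^2<\infty$. Blocks may be big or small, and units may be subsampled within blocks.

With $n=\sum_k n_k$ and $w_k=n_k/n$, the blocked estimator and its variance are
$$\widehat\tau=\sum_{k=1}^K w_k\widehat\tau_k,\qquad V=\operatorname{var}(\widehat\tau).$$
Expectations are over both sampling and assignment. Define
$$\mu(x)=\mathbb E[\tau_k\mid n_k=x],\qquad \omega^2=\operatorname{var}\{\mu(n_k)\}.$$
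Thus $\omega^2$ is the impact variation explained by size, and it is zero under independence. When $\mathbb En_k^2<\infty$, the population average treatment effect is $\tau=\mathbb E[n_k\tau_k]/\mathbb E[n_k]$.

The *size ratio* of a sample or population is its largest block size divided by its smallest. We write $A$ for absolute constants and $A_\kappa$ for constants depending only on a bound $\kappa$ for this ratio. Their values may change from line to line.

## 3 Variance estimation

### 3.1 The unified estimator under dependence

When every $n_k<n/2$, the estimator of Pashley and Miratrix is
$$\widehat\sigma^2_{(p)}=\frac1\Delta\sum_{k=1}^K\frac{n_k^2}{n-2n_k}(\widehat\tau_k-\widehat\tau)^2,\qquad \Delta=n+\sum_{k=1}^K\frac{n_k^2}{n-2n_k}.$$

**Theorem 3.1.1.**

(a) *If the population has size ratio at most $\kappa$ and $K\ge4\kappa$, then*
$$\left|\mathbb E\widehat\sigma^2_{(p)}-\mathbb E(\widehat\tau-\tau)^2\right|\le A_\kappa\,\omega^2K^{-3}.$$

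(b) *The inequality $\mathbb E\widehat\sigma^2_{(p)}\ge V$ holds in all populations with $\max_k n_k<n/2$ almost surely if and only if $K=3$.*

See Supplementary Material C for the proof. By part (a), the unified estimator picks up the squared bias of $\widehat\tau$, which is generally of order $K^{-2}$. Any shortfall relative to $V$ is therefore small when sizes are comparable. Part (b) shows that an exact guarantee needs a different estimator.

### 3.2 Estimators built from size-biased draws

Since $V=\mathbb E\widehat\tau^2-(\mathbb E\widehat\tau)^2$, our task is to estimate $(\mathbb E\widehat\tau)^2$ from below.

Put the observed blocks in a random order by drawing them without replacement, with probability proportional to size. Let $X_i$ be the impact estimate of the $i$th block drawn. Write $\mathbb E^*$ for the average over orders with the data fixed, so that $\mathbb E^*X_1=\widehat\tau$. Averaging over such orders is a classical device in sampling (Murthy, 1957).

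For a fixed symmetric array $C=(c_{ij})_{i\ne j}$, define
$$q_C=\sum_{i<j}c_{ij}X_iX_j,\qquad \widehat\sigma^2_C=\widehat\tau^2-\mathbb E^*q_C,\qquad \|C\|=\sum_{i<j}|c_{ij}|.$$
Call $C$ *balanced* if its first row sums to two and every other row sums to zero. In that case $\widehat\sigma_C^2$ is unchanged when a constant is added to all the $\widehat\tau_k$. It reduces to the matched pairs estimator when sizes are equal, and it is unbiased when $\omega^2=0$ (Supplementary Material A).

The simplest balanced choice is $q_C=X_1X_2+X_1X_3-X_2X_3$. Let $\widehat\tau_{-kl}$ be the blocked estimator computed without blocks $k$ and $l$. Averaging over orders gives the following.

**Three-Draw Variance Estimator:**
$$\widehat\sigma^2_{(3)}=\sum_{k\ne l}\frac{n_kn_l}{n(n-n_k)}(\widehat\tau_k-\widehat\tau_l)(\widehat\tau_k-\widehat\tau_{-kl})-\sum_k\frac{n_k}{n}(\widehat\tau_k-\widehat\tau)^2 .$$

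This is defined for all block sizes and takes $O(K^2)$ operations.

### 3.3 Bias of the three-draw estimator

**Theorem 3.3.1.** *For every $K\ge3$ and every population, $\mathbb E\widehat\sigma^2_{(3)}\ge V$. Equality holds if and only if $\omega^2=0$.*

The next result shows that this guarantee changes the estimate very little when no block dominates. Let $w_{\max}=\max_kw_k$.

**Theorem 3.3.2.** *Let $C$ be balanced and involve only the first $L\ge3$ draws. In every sample with $L^2w_{\max}\le1$,*
$$\left|\widehat\sigma^2_C-\widehat\sigma^2_{(p)}\right|\le A\,\|C\|\,L^4Kw_{\max}^2\;\widehat\sigma^2_{(p)}.$$

See Supplementary Material B and C for the proofs. If $\mathbb En_k^2<\infty$, then $Kw_{\max}^2\to0$ in probability, so $\widehat\sigma^2_{(3)}$ and $\widehat\sigma^2_{(p)}$ are asymptotically equivalent. With a bounded size ratio their relative difference is $O(1/K)$.

*Remark.* The coefficient of $\widehat\tau_k^2$ in $\widehat\sigma_C^2$ is $w_k^2$. Its bias for the finite sample variance is therefore the same quadratic form evaluated at $\tau_1,\dots,\tau_K$. Once the factor in Theorem 3.3.2 is at most one, the form is nonnegative and the estimator is also conservative in the finite sample. With very unequal sizes it can be negative. Truncating at zero keeps it conservative but can add bias.

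## 4 The smallest attainable bias

We now ask how close to unbiased a variance estimator can be.

**Related work**

The quantity $(\mathbb E\widehat\tau)^2$ involves two independent experiments, so estimating it means extrapolating from $K$ blocks to $2K$. Good and Toulmin (1956) met a similar doubling when predicting unseen species. Our first construction resembles the damped versions of their series in Efron and Thisted (1976) and Orlitsky et al. (2016). Studying bias through polynomial approximation is also an established method (Paninski, 2003), and Newman and Rivlin (1976) studied the approximation of a monomial that appears in our lower bound. Here the upper bounds need an approximation in two variables whose error has a fixed sign as a quadratic form and vanishes on constants.

### 4.1 Using more draws

**Theorem 4.1.1.** *For all large $K$ there is a balanced array $C$, depending only on $K$, such that in every population*
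$$0\le\mathbb E\widehat\sigma_C^2-V\le K^Ae^{-(\log K)^2/8}\,\omega^2 .$$
*If $K\ge A_\kappa$, then in every sample with size ratio at most $\kappa$,*
$$\left|\widehat\sigma^2_C-\widehat\sigma^2_{(p)}\right|\le A_\kappa\frac{(\log K)^{10}}{K}\,\widehat\sigma^2_{(p)}.$$

See Supplementary Material D for the construction. The estimator is conservative, exact under independence, and close to the unified estimator in ordinary samples. Its bias is smaller than every power of $1/K$, even if block size has no finite mean.

### 4.2 Limits for all estimators

Consider the populations whose potential outcomes all lie in $[0,1]$. The *worst-case bias* of an estimator $\widehat\sigma^2$ is the supremum of $|\mathbb E\widehat\sigma^2-V|$ over these populations. Let $\beta_K$ be its infimum over all estimators, including nonlinear and randomized estimators that use unit-level data.

**Theorem 4.2.1.** *For $K\ge5$,*
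$$16^{-K}\binom{4K}{K-1}\le\beta_K\le K^A\left(\frac{16}{27}\right)^K,$$
*and hence $\beta_K^{1/K}\to16/27$. Moreover, there is a balanced $C$ such that in every population, bounded or not,*
$$0\le\mathbb E\widehat\sigma^2_C-V\le K^A(16/27)^K\omega^2 .$$

By Stirling's formula, the lower bound is of order $K^{-1/2}(16/27)^K$. No unbiased estimator exists, and requiring conservativeness and exactness under independence costs at most a power of $K$.

An estimator with exponentially small bias must sometimes take very large values. The next theorem gives the rate when this is ruled out.

**Theorem 4.2.2.** *Fix $a\ge1$. Among estimators with $|\widehat\sigma^2|\le K^a$ whenever the outcomes lie in $[0,1]$, the smallest worst-case bias is*
$$\exp\left\{-\Theta\left(\sqrt{K\log K}\right)\right\}$$
*as $K\to\infty$, with constants depending only on $a$. The rate is attained by a balanced estimator that is conservative in every population.*

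Supplementary Material D proves the upper bounds and Supplementary Material E proves the lower bounds.

## 5 Numerical example

Take $K=4$ blocks, each of size 2 or 4 with equal probability. Control outcomes are zero, and all units in a block share an effect of 0 or 1. In the first population the two effects are equally likely and independent of size. In the second, the effect is 1 exactly in the blocks of size 4.

The table gives the relative bias for $V$, computed by summing over the five possible numbers of larger blocks. Here $\widehat\tau_{-k}$ omits block $k$.

| Estimator | Size independent of effect | Size determines effect |
|---|---|---|
| Linearization, $\frac K{K-1}\sum_k w_k^2(\widehat\tau_k-\widehat\tau)^2$ | −8.2% | −5.0% |
| Jackknife, $\sum_k(\widehat\tau_{-k}-\widehat\tau)^2$ | +35.9% | +48.7% |
| Unified, $\widehat\sigma^2_{(p)}$ | 0 | +14.9% |
| Three-draw, $\widehat\sigma^2_{(3)}$ | 0 | +16.9% |

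Only the jackknife and the three-draw estimator are conservative in every population. In this example the three-draw estimator has much the smaller bias of the two.

## 6 Discussion

Independence of size and impact is not needed for Neyman-style variance estimation with sampled blocks. The three-draw estimator is exact when that assumption holds and errs upward when it fails. The bias guarantees use only that the pairs $(n_k,\widehat\tau_k)$ are independent and identically distributed with $n_k>0$. They therefore apply to other self-normalized averages, such as ratio estimators under sampling with replacement.

The constants in Section 4 are not optimized, so the three-draw estimator is the one we suggest for moderate $K$. We have not determined the power of $K$ in Theorem 4.2.1. Our guarantees concern the bias of variance estimators and do not give finite sample coverage for confidence intervals.

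---

# Supplementary Material

## A Bias of estimators built from size-biased draws

We use the representation of a size-biased order by induced order statistics; see Pitman and Tran (2015).

Let $\mathcal E_k$ be standard exponential variables, independent of each other and of the data. Put $\phi(t)=\mathbb Ee^{-tn_k}$ and $U_k=\phi(\mathcal E_k/n_k)$. Since $\phi$ is the continuous survival function of $\mathcal E_k/n_k$, each $U_k$ is uniform on $(0,1)$. Given the data, sorting the blocks as $U_{(1)}>\dots>U_{(K)}$ produces the size-biased order.

Define $m(u)=\mathbb E[\widehat\tau_k\mid U_k=u]$. This function is in $L^2[0,1]$, and Bayes' rule gives
$$m(\phi(t))=\frac{\mathbb E[n_k\mu(n_k)e^{-tn_k}]}{\mathbb E[n_ke^{-tn_k}]}.$$
By uniqueness of Laplace transforms, $m$ is constant if and only if $\omega^2=0$.

Given all the $U_k$, the $X_i$ are independent with means $m(U_{(i)})$. For $i<j$, the density of $(U_{(i)},U_{(j)})$ on the triangle $T=\{0\le v\le u\le1\}$ is
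$$f_{ij}(u,v)=\frac{K!\,(1-u)^{i-1}(u-v)^{j-i-1}v^{K-j}}{(i-1)!\,(j-i-1)!\,(K-j)!}.$$
Also $\mathbb E\widehat\tau=\mathbb EX_1=\int_0^1Ku^{K-1}m(u)\,du$. Therefore
$$\mathbb E\widehat\sigma_C^2-V=(\mathbb EX_1)^2-\mathbb Eq_C=\iint_TR_C(u,v)\,m(u)m(v)\,du\,dv,\tag{1}$$
where
$$R_C(u,v)=2K^2(uv)^{K-1}-\sum_{i<j}c_{ij}f_{ij}(u,v).$$
The polynomial $R_C$ does not depend on the population.

If $C$ is balanced, adding $z$ to every $X_i$ adds $2zX_1+z^2$ to $q_C$. Then (1) is unchanged when a constant is added to $m$. In particular, it vanishes when $m$ is constant.

## B Proof of Theorem 3.3.1 (Bias of the three-draw estimator)

Let $q=X_1X_2+X_1X_3-X_2X_3$. Define
$$F(t)=\int_0^t(t-s)\,m(1-s)\,ds,\qquad b(t)=(K-2)(1-t)^{K-3}.$$
Let $t_0\in(0,1]$ solve
$$2(1-t_0)^2=(K-3)(K-4)t_0^2 .$$
Adding $z$ to $m$ adds $zt^2/2$ to $F$ and does not change the bias. We may therefore assume $F(t_0)=0$. By (1), it suffices to show that $\mathbb Eq\le0$, with equality only if $F\equiv0$.

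With $s=1-u$ and $t=1-v$,
$$f_{12}+f_{13}-f_{23}=K(K-1)\left\{(1-t)^{K-2}+(t-2s)b(t)\right\}.$$
We have $F''(t)=m(1-t)$ and $\int_0^t(t-2s)m(1-s)\,ds=2F-tF'$. Hence
$$\frac{\mathbb Eq}{K(K-1)}=\int_0^1F''\,(aF'+2bF)\,dt,\qquad a=(1-t)^{K-2}-tb .$$

Put $p=b-tb'/2$, which is positive on $(0,1)$. Integrate by parts, using $F(0)=F'(0)=0$ and $a'=-2b-tb'$:
$$\frac{\mathbb Eq}{K(K-1)}=\int_0^1\left(b''F^2-pF'^2\right)dt+\left[\tfrac12aF'^2+2bFF'-b'F^2\right]_{t=1}.\tag{2}$$

If $K=3$ or $4$, then $b''=0$, $F(1)=0$ and $a(1)\le0$. The claim follows.

If $K\ge5$, the boundary term vanishes and $p(1)=0$. We use Picone's argument with $g=t^2-t_0^2$. Away from $t_0$,
$$F'^2-g'\,(F^2/g)'=(F'-g'F/g)^2\ge0 .$$
Because $F$ is continuously differentiable and $F(t_0)=0$, the function $F^2/g$ is Lipschitz, and it vanishes at $0$. Multiplying by $p$ and integrating by parts gives
$$\int_0^1pF'^2\,dt\ge-\int_0^1(pg')'\,\frac{F^2}g\,dt .$$
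Since $(pg')'=(2tb-t^2b')'=2b-t^2b''$, equation (2) yields
$$\frac{\mathbb Eq}{K(K-1)}\le\int_0^1\frac{2b-t_0^2b''}{t^2-t_0^2}\,F^2\,dt .$$
The numerator equals $2b\{1-(1-t_0)^2/(1-t)^2\}$. It is positive for $t<t_0$ and negative for $t_0<t<1$. The fraction is therefore negative almost everywhere, which proves the claim. ∎

## C Results for the unified estimator

The coefficient of $\widehat\tau_k^2$ in $\widehat\sigma^2_{(p)}$ is $w_k^2$. Expanding the remaining terms gives
$$\widehat\sigma^2_{(p)}=\widehat\tau^2-\sum_{k\ne l}w_kw_lH^p_{kl}\,\widehat\tau_k\widehat\tau_l,\qquad H^p_{kl}=\frac n\Delta\left(1+\frac{n_k}{n-2n_k}+\frac{n_l}{n-2n_l}\right).\tag{3}$$
Every $\widehat\sigma^2_C$ has the same form, with a symmetric array $H$ in place of $H^p$. For $H^p$, and for $H$ when $C$ is balanced, invariance under a common shift gives
$$\sum_{l\ne k}w_lH_{kl}=1\qquad\text{for all }k.\tag{4}$$

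### C.1 Proof of Theorem 3.1.1 (Bias under dependence)

Write $x=n_1$, $y=n_2$ and $s=n-x-y$. Simplifying (3) gives $w_1w_2H^p_{12}=xy/J$, where
$$J=sn+2xy+\frac{s^2-(x-y)^2}{s}\sum_{j\ge3}\frac{n_j^2}{n-2n_j}.\tag{5}$$

**Part (a).** Rescale the sizes to lie in $[1,\kappa]$, and subtract $\tau$ from every $\widehat\tau_k$. With $d(x)=x\{\mu(x)-\tau\}$, equation (3) gives
$$\mathbb E\widehat\sigma^2_{(p)}-\mathbb E(\widehat\tau-\tau)^2=-K(K-1)\,\mathbb E\left[d(n_1)d(n_2)/J\right].$$

Fix $n_3,\dots,n_K$. The sum in (5) is $O(1)$, and its first and second derivatives in $x,y$ are $O(K^{-1})$ and $O(K^{-2})$. Thus, uniformly on $[1,\kappa]^2$,
$$J=s^2+O(K),\qquad J_x,J_y=s+O(1),\qquad J_{xy}=2+O(K^{-1}).$$
Since $J\ge s^2\ge K^2/4$,
$$(1/J)_{xy}=\frac{2J_xJ_y-JJ_{xy}}{J^3}=O(K^{-5}).$$
So $1/J$ is a function of $x$, plus a function of $y$, plus $O(K^{-5})$. The first two parts contribute nothing because $\mathbb Ed(n_k)=0$. Finally, $\tau$ minimizes $\mathbb E[n_k\{\mu(n_k)-z\}^2]$ over $z$, so $\mathbb Ed(n_k)^2\le\kappa^2\omega^2$. This proves (a).

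**Part (b).** For $K=3$, the three equations (4) determine $H$. Hence $\widehat\sigma^2_{(p)}=\widehat\sigma^2_{(3)}$, and Theorem 3.3.1 applies.

For $K\ge4$, give a block relative size 1 and effect 0 with probability $1-2\varepsilon$. For $i=1,2$, give it relative size $x_i=1+\xi_i$ and effect $\mu_i$ with probability $\varepsilon$.

When $x=1+\xi$, $y=1+\eta$ and the other sizes equal 1, we have $n=K+\xi+\eta$, and (5) becomes
$$\frac{KJ}{K-1}=\Pi+\xi\eta g,\qquad \Pi=(K+\xi)(K+\eta),\qquad g=\frac{(K+1)n+2(K-1)}{(K-1)(n-2)}.$$
Put $\gamma(\xi,\eta)=g/(1+\xi\eta g/\Pi)$, so that
$$\frac1\Pi-\frac{K-1}{KJ}=\frac{\xi\eta}{\Pi^2}\,\gamma(\xi,\eta).$$
The bias for $V$ is $(\mathbb E\widehat\tau)^2-K(K-1)\mathbb E[n_1n_2\mu(n_1)\mu(n_2)/J]$. Expanding in $\varepsilon$, it equals
$$K^2\varepsilon^2\sum_{i,j=1}^2z_iz_j\,\gamma(\xi_i,\xi_j)+O(\varepsilon^3),\qquad z_i=\frac{\mu_ix_i\xi_i}{(K+\xi_i)^2}.$$

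At the origin,
$$\partial_\xi\partial_\eta\log\gamma<\frac1{(K-2)^2}-\frac{K^2+3K-2}{K^2(K-1)(K-2)}=-\frac{2(K^2-4K+2)}{K^2(K-1)(K-2)^2}<0 .$$
For distinct nonzero rationals $\xi_1,\xi_2$ near zero, the matrix $\{\gamma(\xi_i,\xi_j)\}$ therefore has negative determinant. Suitable $\mu_1,\mu_2$ and small $\varepsilon$ make the bias negative. The sizes can be scaled to integers, and no block holds half of the units. ∎

### C.2 Proof of Theorem 3.3.2 (Comparison of the estimators)

Put $\rho=L^2w_{\max}\le1$. Fix $i<j\le L$ and $k\ne l$. Form a sequence $k_1,\dots,k_j$ with $k_i=k$ and $k_j=l$, and draw the other entries independently with probabilities $w$. Let $Y$ count the pairs of equal entries, and let $W_r=\sum_{r'<r}w_{k_{r'}}$.

The probability that the size-biased order has block $k$ in position $i$ and block $l$ in position $j$ is
$$w_kw_l\;\mathbb E\left[\mathbf 1\{Y=0\}\prod_{r\le j}(1-W_r)^{-1}\right],$$
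with the expectation taken over this sequence.

The sum $S=\sum_{r\le j}W_r$ is at most $\rho/2$, so the product is $1+S+O(\rho^2)$. Also
$$|\mathbf 1\{Y=0\}-1+Y|\le\tbinom Y2,\qquad \mathbb EY\le\rho,\qquad \mathbb E\tbinom Y2\le\rho^2 .$$
The expectation is therefore $1+\mathbb ES-\mathbb EY+O(\rho^2)$. Both $\mathbb ES$ and $\mathbb EY$ are affine in $(w_k,w_l)$, with coefficients that do not depend on $k,l$.

After summing against $C$ and symmetrizing, $H_{kl}$ is thus a sum of a term in $k$ and the same term in $l$, up to $O(\eta)$ with $\eta=\|C\|\rho^2$. By (3), $H^p$ has this form exactly. Hence
$$H_{kl}-H^p_{kl}=d_k+d_l+O(\eta)$$
for some numbers $d_k$.

With $\bar d=\sum_kw_kd_k$, equation (4) gives $(1-2w_k)d_k+\bar d=O(\eta)$. Multiply by $w_k/(1-2w_k)$ and sum, noting that $w_k\le1/9$. This gives $\bar d=O(\eta)$, and then $d_k=O(\eta)$.

Both estimators are shift invariant, so we may replace $\widehat\tau_k$ by $e_k=\widehat\tau_k-\widehat\tau$. Their difference is at most
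$$A\eta\left(\sum_kw_k|e_k|\right)^2\le A\eta K\sum_kw_k^2e_k^2\le2A\eta K\,\widehat\sigma^2_{(p)},$$
where the last step uses $\Delta\le2n$. ∎

## D Creation and bias of the estimators in Section 4

### D.1 Making an accurate array conservative

For $K\ge5$, let $q_0$ be the average, over all distinct positions $a,b,c,d,e$, of
$$\tfrac14\left(\mathbf 1\{a>e\}-\mathbf 1\{b>e\}\right)\left(\mathbf 1\{c>e\}-\mathbf 1\{d>e\}\right)(X_a-X_b)(X_c-X_d).$$
Its array has zero row sums and norm at most one.

Averaging over positions is the same as averaging over five distinct blocks. Conditioning on the value of $U$ for the fifth block gives
$$\mathbb Eq_0=\int_0^1\psi(u)^2\,du,\qquad \psi(u)=\int_0^um-u\int_0^1m .$$
Since $\psi(u)=\operatorname{cov}\{\mathbf 1\{U_k<u\},\mu(n_k)\}$, we have $\psi(u)^2\le u(1-u)\omega^2$. Hence $0\le\mathbb Eq_0\le\omega^2/6$.

**Lemma D.1.** *Let $C$ be any array on the first $L\ge3$ draws, and put $\varepsilon=\iint_T|R_C|$. There are a balanced array $C'$ on the same draws, with $\|C'\|\le A(1+\|C\|)$, and a number $0\le\lambda\le K^A\varepsilon$ with the following property. The balanced estimator*
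$$\widehat\sigma^2_{C'}+\lambda\,\mathbb E^*q_0$$
*has bias between $0$ and $\lambda\omega^2/3$ in every population.*

*Proof.* Call a quantity *small* if its absolute value is at most $K^A\varepsilon$. Markov's inequality on a fixed interval or triangle states that $\|\nabla P\|_\infty\le Ad^2\|P\|_\infty$ for polynomials of degree $d$ (Wilhelmsen, 1974). Integrating near a maximum then gives $\|P\|_\infty\le Ad^4\|P\|_1$. So a polynomial of degree at most $2K$ with small $L^1$ norm is uniformly small, as are its first two derivatives.

We first balance the array. Let $r_i=2\cdot\mathbf 1\{i=1\}-\sum_{j\ne i}c_{ij}$, and let $f_i$ be the density of $U_{(i)}$. The polynomial $\varrho=\sum_ir_if_i$ is the sum of the two marginals of $R_C$, so it is small. So is
$$\gamma=\tfrac12\Big(r_1-\sum_{j\ge2}r_j\Big)=\frac{\varrho(1)}K-\frac12\int_0^1\varrho .$$
Define
$$q_{C'}=q_C+X_1\sum_{j\ge2}r_jX_j+\gamma(X_1X_2+X_1X_3-X_2X_3).$$
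This array is balanced and has the stated norm.

Direct differentiation, with $y=v/u$, shows that
$$u^{K-2}\{(K-1)f_j(y)-yf_j'(y)\}$$
equals $f_{1j}(u,v)$ for $j\ge2$ and equals zero for $j=1$. Thus
$$\sum_{j\ge2}r_jf_{1j}(u,v)=u^{K-2}\{(K-1)\varrho(y)-y\varrho'(y)\}$$
is small. It follows that $R=R_{C'}$ and its first two derivatives are small.

By balance, we may assume $\int m=0$ in (1). Then $m=\psi'$ and $\psi(0)=\psi(1)=0$. Integrating by parts in $v$ and then in $u$ shows that the bias of $\widehat\sigma^2_{C'}$ is
$$\frac12\int_0^1(R_v-R_u)(u,u)\,\psi(u)^2\,du+\iint_TR_{uv}(u,v)\,\psi(u)\psi(v)\,du\,dv .$$
Its absolute value is at most $\lambda\int\psi^2$, where $\lambda=\|R_u\|_\infty+\|R_v\|_\infty+\|R_{uv}\|_\infty$ is small. Adding $\lambda\mathbb E^*q_0$ puts the bias between $0$ and $2\lambda\int\psi^2\le\lambda\omega^2/3$. ∎

### D.2 Proof of the upper bound in Theorem 4.2.1

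The $f_{ij}$ form the Bernstein basis for polynomials of degree at most $K-2$ on $T$. Put $N=K-1$. By Lemma D.1, it suffices to approximate $(uv)^N$ in $L^2(T)$, within $K^A(16/27)^K$, by a polynomial of degree at most $N-1$.

We use Müntz's distance formula (Borwein and Erdélyi, 1995). For distinct nonnegative exponents, the $L^2[0,1]$ distance from $x^q$ to the span of the $x^{\lambda_i}$ is
$$(2q+1)^{-1/2}\prod_i\frac{|q-\lambda_i|}{q+\lambda_i+1}.$$

Expand $y^N=\sum_{a=0}^N\alpha_a\ell_a(y)$ in the orthonormal Legendre polynomials on $[0,1]$. Let $\pi_a$ be the projection of $u^{2N}$ onto the span of $u^a,\dots,u^{N-1}$, with $\pi_N=0$. Since $\ell_a$ is orthogonal to all lower powers, the formula gives
$$|\alpha_a|\le\prod_{i=0}^{a-1}\frac{N-i}{N+i+1},\qquad \|u^{2N}-\pi_a\|_2\le\prod_{i=a}^{N-1}\frac{2N-i}{2N+i+1}.$$
Each factor in the first product increases when $N$ is replaced by $2N$. Therefore
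$$|\alpha_a|\,\|u^{2N}-\pi_a\|_2\le\frac{\{(2N)!\}^2}{N!\,(3N)!}\le A\left(\frac{16}{27}\right)^N .$$

The function $\sum_a\alpha_a\pi_a(u)\ell_a(v/u)$ is a polynomial in $(u,v)$ of degree at most $N-1$. Substitute $v=uy$, which has Jacobian $u\le1$ and turns $(uv)^N$ into $u^{2N}y^N$. By orthogonality in $y$, the approximation error is at most $A\sqrt K(16/27)^N$. ∎

### D.3 Proof of Theorem 4.1.1 and the upper bound in Theorem 4.2.2

Let $4\le L\le K/2$ and $\Gamma=e^{6L^2/K}$. We construct an array on the first $L$ draws with
$$\|C\|\le AL\Gamma,\qquad \iint_T|R_C|\le AL\Gamma e^{-L/8}.\tag{6}$$

Use the coordinates $(-\log u,\log(u/v))$, and write $e_\nu$ for the exponential law with rate $\nu$. The density $2K^2(uv)^{K-1}$ on $T$ becomes $e_{2K}\otimes e_K$. The spacings of exponential order statistics are independent, so $f_{ij}$ becomes
$$(e_K*\dots*e_{K-i+1})\otimes(e_{K-i}*\dots*e_{K-j+1}).\tag{7}$$
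We must approximate the former law in total variation by a signed combination of the latter.

Laplace transforms verify that
$$e_\nu=\frac\nu\zeta\,e_\zeta+\Big(1-\frac\nu\zeta\Big)\,e_\zeta*e_\nu .\tag{8}$$
Put $a_0=\lfloor L/4\rfloor$. Applying (8) repeatedly with $\zeta=3K/2$ shows that $e_{2K}$ differs from
$$\frac43\sum_{a=1}^{a_0}\Big(-\frac13\Big)^{a-1}e_{3K/2}^{*a}$$
by a signed measure of norm $3^{-a_0}$.

For each $a$, expand the $a+1$ factors of $e_{3K/2}^{*a}\otimes e_K$ from left to right. At step $l=0,\dots,L-1$, apply (8) with $\zeta=K-l$ to the first unfinished factor. The first term in (8) finishes that factor, and the second leaves it unfinished. A branch that finishes all $a+1$ factors is a multiple of a law (7) with $i<j\le L$. Keep these branches and discard the others.

Here $\nu$ is $3K/2$ or $K$. The two coefficients in (8) are therefore bounded in absolute value by $\frac32(1+6L/K)$ and $\frac12(1+6L/K)$. A branch of $l$ steps that finishes $s$ factors has absolute weight at most $\Gamma3^s2^{-l}$.

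Read $2^{-l}$ as the probability of a sequence of fair coin tosses. The kept branches have total absolute weight at most $\Gamma3^{a+1}$. By Hoeffding's inequality, the discarded branches have total absolute weight at most
$$\Gamma3^a\Pr\{\operatorname{Bin}(L,\tfrac12)\le L/4\}\le\Gamma3^ae^{-L/8}.$$
Multiplying by $4\cdot3^{-a}$ and summing over $a$ proves (6), since $3^{-a_0}\le3e^{-L/8}$.

For Theorem 4.1.1, take $L=\lceil(\log K)^2\rceil$ and apply Lemma D.1. This gives the bias bound. Theorem 3.3.2 bounds the relative difference between $\widehat\sigma^2_{C'}$ and $\widehat\sigma^2_{(p)}$ by $A_\kappa L^5/K$. The remaining term is negligible, because
$$|\mathbb E^*q_0|\le\max_k(\widehat\tau_k-\widehat\tau)^2\le A_\kappa K^2\,\widehat\sigma^2_{(p)}$$
and $\lambda$ is smaller than every power of $1/K$.

For Theorem 4.2.2, take $L=\lfloor\sqrt{K\log K}/5\rfloor$, so that $\Gamma\le K^{1/4}$. The estimator from Lemma D.1 has bias between $0$ and $K^Ae^{-L/8}\omega^2$. When the outcomes lie in $[0,1]$, its absolute value is at most $1+\|C'\|+\lambda=o(K)$. ∎

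## E Lower bounds on the bias

Consider a population with two types of block. With probability $p$, a block is a pair whose control outcomes are 0 and whose treated outcomes are 1. Otherwise it has $n_*$ units and all of its potential outcomes are 0.

Then $\widehat\tau=1$ if every sampled block is of the first type, and $0\le\widehat\tau\le2K/n_*$ otherwise. So $V\to p^K-p^{2K}$ uniformly in $p$ as $n_*\to\infty$.

For any estimator, conditioning on the number of blocks of the second type gives
$$B(p):=p^K-\mathbb E\widehat\sigma^2=\sum_{j=0}^Kb_j\binom Kjp^{K-j}(1-p)^j,$$
with coefficients $b_j$ that do not depend on $p$. Let $\varepsilon$ be any number larger than the estimator's worst-case bias. For large enough $n_*$,
$$\sup_{0\le p\le1}|B(p)-p^{2K}|\le\varepsilon .\tag{9}$$

### E.1 Proof of the lower bound in Theorem 4.2.1

Put $p=\cos^2(\vartheta/2)$. Then $B$ is a trigonometric polynomial of degree at most $K$, while
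$$p^{2K}=16^{-K}\sum_{|j|\le2K}\binom{4K}{2K+j}e^{\mathrm ij\vartheta}.$$
Taking the Fourier coefficient of order $K+1$ in (9) gives $\varepsilon\ge16^{-K}\binom{4K}{K-1}$. ∎

### E.2 Proof of the lower bound in Theorem 4.2.2

Now $|b_i|\le M:=K^a+1$ for every $i$. Substitute $p=(1+x/K)^{-1}$ and divide by $p^K$ to obtain
$$h(x)=\sum_{i=0}^Kb_i\binom Ki\Big(\frac xK\Big)^i-\Big(1+\frac xK\Big)^{-K}.$$
By (9), $|h(x)|\le\varepsilon e^x$ for $x\ge0$. For complex $|x|\le K/2$, we have $|h(x)|\le(M+1)e^{2|x|}$.

Let $j$ be the smallest positive integer with $j(j-1)\ge2K\log(2M)$, so that $j=\Theta(\sqrt{K\log K})$. The $j$th Taylor coefficient of $h$ satisfies
$$|h_j|\ge K^{-j}\left\{\binom{K+j-1}j-M\binom Kj\right\}\ge\frac{1-Me^{-j(j-1)/(2K)}}{j!}\ge\frac1{2\,j!}.$$

Put $J=70j$, which is at most $K$ for large $K$. Cauchy's estimate on the circle $|x|=J/2$ shows that, on $[0,j]$, the function $h$ differs from its Taylor polynomial of degree $J$ by at most $(M+1)(e/35)^J$.

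By Bernstein's growth inequality, a polynomial of degree $J$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^J\le6^J$ on the unit circle. Its coefficients obey the same bound. Applying this to the Taylor polynomial of $x\mapsto h(jx)$ gives
$$\frac12\le|h_j|\,j^j\le6^Je^j\varepsilon+(M+1)(6e/35)^J .$$
The last term tends to zero. Hence $\varepsilon\ge e^{-Aj}$ for large $K$. ∎
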